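# Incentives, long lockdowns, and adaptive testing: a one-third law for contained epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the principal–agent model of Hubert, Mastrolia, Possamaï and Warin, a government fights a stochastic SIS or SIR epidemic with a tax and a testing policy, without observing the population's efforts. We determine what this lack of observation costs when the lockdown length $T$ is large. We assume that costs are time-homogeneous, that infections are costly enough to justify containment, that a stationary trade-off between tests and distancing has a non-degenerate interior solution, and that the reservation utility matches the cost of that distancing. The gap between the first-best and second-best values is then $\Gamma\log T+O(1)$. The constant $\Gamma$ is explicit, does not depend on the risk-aversion parameter, and is positive unless one explicit equality holds. If the testing rate must be constant, the gap stays bounded, but both values fall $3\Gamma\log T+O(1)$ below the unrestricted first best. Hence, when $\Gamma>0$, moral hazard asymptotically destroys exactly one third of the gain from adaptive over constant testing. We also give an explicit contract which is optimal up to $O(1)$, and show that all contracts with this property follow the same feedback rule, up to a bounded error in $L^2$.

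## 1 Introduction

In 1377, Ragusa ordered travellers from plague-stricken places to spend a month in isolation [18]. Jacobean London proceeded differently with its playhouses, which were to close whenever the weekly bills reported more than about thirty plague deaths [3]. The first rule was set once and for all, while the second followed the count of victims. Following the count is more efficient in principle. However, when the count is also the only evidence of how people behave, it must serve both to steer the epidemic and to provide incentives. This raises three questions.

1. How does the cost of not observing the population depend on the length of the lockdown?
2. How much is gained by adapting tests to the epidemic, and how much of this gain survives moral hazard?
3. What do good contracts look like?

**Incentives during an epidemic.** Hubert, Mastrolia, Possamaï and Warin [12] introduced a model in which these questions can be asked. It combines the stochastic epidemics of Gray et al. [8] and Tornatore, Buccellato and Vetro [19] with the contracting approach of Sannikov [16] and Cvitanić, Possamaï and Touzi [6]. They reduce the government's problem to a degenerate Hamilton–Jacobi–Bellman (HJB) equation with three state variables, and find numerically a loss of about 15% relative to the first best for $T=200$. Mean-field formulations are studied by Aurell, Carmona, Dayanıklı and Laurière [2], and by Liu and Dayanıklı [13]. To our knowledge, the dependence of the loss on the horizon and on the flexibility of testing has not been determined.

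**On moral hazard over long horizons.** In the model of Holmström and Milgrom [10], which has no wealth effects, the loss is proportional to $T$. The same absence of wealth effects lets Bonatti, Cetemen and Toikka [4] solve a problem with a controlled state. For a lump-sum payment and a quadratic cost of unconstrained effort, Cvitanić, Wan and Zhang [7] characterise the optimal contract, but their principal has no instrument acting on the dynamics. That long relationships can approach efficiency goes back to Radner [15]; see also [16], and Hörner and Takahashi [11] for rates in repeated games. The closest mechanism to ours comes from online resource allocation, where steering a budget to zero causes a logarithmic regret, see Lueker [14] and Bray [5]. These results do not cover the present model, where one noise drives both the epidemic and the promised utility, and where the principal controls the volatility.

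**Approach and technical results.** Under Assumptions 2.1 and 2.2, and for a reservation utility matching the stationary cost of distancing, Theorem 2.3 computes four values up to $O(1)$: with and without moral hazard, for adaptive and for constant testing. Theorem 2.4 describes the nearly optimal contracts. Proposition 2.5 shows that the restriction on the reservation utility cannot be dropped.

The intuition is as follows. Log-prevalence should stay below its initial level and return there at the deadline. For a Brownian motion this has probability of order $T^{-3/2}$, an exponent familiar from exponential functionals, see Hariya and Yor [9]. Adaptive testing makes this steering cheaper. Under moral hazard, it also creates a second fluctuating quantity, the government's debt to the population, which has to end near zero. This has probability of order $T^{-1/2}$. The price of steering the debt turns out to equal the reduction in the price of steering the epidemic, so only the ratio of the two exponents remains.

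The proofs use explicit test functions and require no regularity of the value function. Correcting a self-similar solution to obtain bounds which are sharp up to constants is a known device, used for instance by Armstrong and Zeitouni [1]. For log-prevalence as the state of a contained epidemic, see Sheffield [17].

**Policy-related implications.** In this regime, a government which owes utility to the population repays it with tests rather than with money. Moreover, a final rebound, as seen in the simulations of [12], occurs under every nearly optimal contract.

**Notations.** We write $x^\pm$ for the positive and negative parts of $x$, and $\tau=\tau_t:=T+1-t$. The letter $C$ denotes a positive constant which may change from line to line. It never depends on the controls, nor on $(T,c_{\rm g},i_0)$ subject to Assumption 2.2. The same holds for $O(\cdot)$, and $T$ is always large enough.

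## 2 The model and main results

### 2.1 Controlled stochastic SIS/SIR dynamics

We use the weak formulation of [12, Section 4.1], with equal birth and natural death rates $\mu$. The proportions of susceptible and infected individuals satisfy

$$
\begin{aligned}
\mathrm dS_t&=\big(\mu-\mu S_t+\nu I_t-\beta_t\sqrt{\alpha_t}S_tI_t\big)\mathrm dt+\sigma\alpha_tS_tI_t\,\mathrm dW_t,\\
\mathrm dI_t&=\big(\beta_t\sqrt{\alpha_t}S_t-\delta\big)I_t\,\mathrm dt-\sigma\alpha_tS_tI_t\,\mathrm dW_t,
\end{aligned}\tag{2.1}
$$

with $I_0=i_0\in(0,1)$ and $S_0=1-i_0$. Here $\sigma>0$, the rates $\mu,\nu,\gamma,\rho$ are non-negative, and $\delta:=\mu+\nu+\gamma+\rho>0$. The SIS and SIR models correspond to $\rho=0$ and $\nu=0$, and $\gamma$ is the death rate due to the disease.

The government chooses a predictable testing policy $\alpha$ with values in $A:=[\varepsilon,1]$, where $\varepsilon\in(0,1)$ and smaller values mean more tests. It must be such that (2.1) with $\beta=0$ has a unique weak solution, which is non-negative. The population chooses a predictable contact rate $\beta$ with values in $B:=[0,\beta^{\max}]$, acting through Girsanov's theorem. Expectations are taken under the law induced by $(\alpha,\beta)$.

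### 2.2 The Stackelberg equilibrium and three alternative problems

Given a tax $\chi$ paid at time $T$, the criteria of the population and of the government are

$$
J^{\rm A}:=\mathbb E\Big[U(-\chi)-\int_0^T\big(\ell(\beta_t)+c_{\rm p}I_t^3\big)\mathrm dt\Big],\qquad
J^{\rm P}:=\mathbb E\Big[\chi-\int_0^T\big(c(I_t)+k(\alpha_t)\big)\mathrm dt\Big].
$$

As in [12, Section 2.2.3], $c_{\rm p}\ge0$, $c(i):=c_{\rm g}(i+i^2)$, and

$$
U(x):=\frac{1-\mathrm e^{-\theta_{\rm p}x}}{\theta_{\rm p}}+\phi_{\rm p}x,\qquad \theta_{\rm p},\phi_{\rm p}>0.
$$

We allow any non-negative $C^3$ costs $\ell$ and $k$ with $\ell''>0$ and $k(1)=0$. The reservation utility is $-vT$, for a fixed $v\in\mathbb R$.

A contract $(\alpha,\chi)$ is *admissible* if $U(-\chi)$ has a moment of order greater than one and $\sup_\beta J^{\rm A}\ge-vT$. We compare four values.

- $V^{\rm P}$ is the supremum of $J^{\rm P}$ over admissible contracts, when $\beta$ is the population's best response.
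- $V^{\rm FB}$ is the supremum of $J^{\rm P}$ over all $(\alpha,\chi,\beta)$ with $U(-\chi)$ integrable and $J^{\rm A}\ge-vT$.
- $V^{\rm P,c}$ and $V^{\rm FB,c}$ are the same suprema when $\alpha$ must be a constant, which may depend on $T$.

We rely on the following result [12, Theorem 4.7 and Lemma 4.8]. Every admissible contract has a unique best response $\beta$, and $U(-\chi)=Y_T$, where for some predictable process $\zeta$

$$
\begin{aligned}
\mathrm dY_t&=\Big(\ell(\beta_t)+c_{\rm p}I_t^3+\zeta_t\big(\beta_t\sqrt{\alpha_t}-\delta/S_t\big)\Big)\mathrm dt-\frac{\zeta_t}{S_tI_t}\mathrm dI_t,\\
\beta_t&=\operatorname*{argmin}_{b\in B}\big\{\ell(b)+b\sqrt{\alpha_t}\,\zeta_t\big\}.
\end{aligned}\tag{2.2}
$$

In the notation of [12], $\zeta=SIZ$. The population's value is $\mathbb E[Y_0]$. Under the best response,

$$
\mathrm dY_t=\big(\ell(\beta_t)+c_{\rm p}I_t^3\big)\mathrm dt+\sigma\alpha_t\zeta_t\,\mathrm dW_t,\qquad \mathbb E\Big[\Big(\int_0^T\zeta_t^2\mathrm dt\Big)^{1/2}\Big]<\infty .
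$$

Conversely, a testing policy, a constant $Y_0\ge-vT$ and a bounded predictable $\zeta$ define through (2.2) an admissible contract with best response $\beta$.

### 2.3 The stationary problem

When $S$ is close to $1$, the drift of $-\log I$ is close to

$$
m(a,b):=\delta+\tfrac12\sigma^2a^2-b\sqrt a .
$$

Holding the epidemic steady thus means choosing $m=0$. Our first assumption is that there is a unique cheapest way to do so, when $\varpi$ is the price of the population's utility.

**Assumption 2.1.** *There exist $\varpi\in(0,1/\phi_{\rm p}]$, $p>0$ and an interior point $(a_\star,b_\star)$ of $A\times B$, with $m(a_\star,b_\star)=0$ and $k'(a_\star)<0$, which is the unique minimiser on $A\times B$ of*

$$
q(a,b):=k(a)-k(a_\star)+\varpi\big(\ell(b)-\ell(b_\star)\big)-p\,m(a,b).
$$

*The Hessian $H$ of $q$ at this point is positive definite.*

The second assumption makes containment worthwhile.

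**Assumption 2.2.** *For a fixed constant $C_0$, and with $1/0:=\infty$,*

$$
c_{\rm g}\ge2p\beta^{\max}\big(1+(\gamma+\rho)\min\{T,1/\mu\}\big),\qquad|\log(c_{\rm g}i_0)|\le C_0 .
$$

If $\mu>0$ or $\gamma=\rho=0$, one can keep $c_{\rm g}$ and $i_0$ fixed as $T\to\infty$. For the SIR model without births, $c_{\rm g}$ must grow at least linearly in $T$, with $i_0$ of order $1/c_{\rm g}$.

With derivatives evaluated at $(a_\star,b_\star)$, set

$$
\sigma_1:=\sigma a_\star,\qquad K:=\frac1{\nabla m^\top H^{-1}\nabla m},\qquad K_{\rm c}:=\frac{\varpi\ell''(b_\star)}{a_\star},\qquad\Gamma:=\frac{\sigma_1^2}2(K_{\rm c}-K).
$$

To second order, a small drift $m$ has excess cost $Km^2/2$ when both instruments are used, and $K_{\rm c}m^2/2$ when only distancing is used.

### 2.4 Main results and comparison

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, with $\varpi<1/\phi_{\rm p}$ and $v=\ell(b_\star)$. Then*

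$$
\begin{aligned}
V^{\rm FB}&=-k(a_\star)T-\tfrac32K\sigma_1^2\log T+O(1),& V^{\rm P}&=V^{\rm FB}-\Gamma\log T+O(1),\\
V^{\rm FB,c}&=V^{\rm FB}-3\Gamma\log T+O(1),& V^{\rm P,c}&=V^{\rm FB,c}+O(1).
\end{aligned}
$$

*Moreover $\Gamma\ge0$, with equality if and only if $2\varpi\ell''(b_\star)k'(a_\star)+p^2=0$. Whenever $\Gamma>0$,*

$$
\lim_{T\to\infty}\frac{V^{\rm P}-V^{\rm P,c}}{V^{\rm FB}-V^{\rm FB,c}}=\frac23 .
$$

We now describe the contract. Lemma 4.1 provides $r\in\mathbb R$ and $L>0$ such that, with

$$
n(a,b):=\ell(b)-\ell(b_\star)-r\,m(a,b),
$$

the pair $(m,n)$ is a local system of coordinates in which $q$ equals $(Km^2+Ln^2)/2$ to second order. Let $\Theta$ be the local inverse of $(m,n)$, and $\sigma_2:=\sigma_1(p/\varpi-r)$. The two relevant state variables are

$$
X_t:=-\log(c_{\rm g}I_t),\qquad Q_t:=Y_t+\ell(b_\star)(T-t)-rX_t .
$$

The second is the government's debt: the utility it would have to deliver at $T$ under stationary effort, corrected for the state of the epidemic.

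Fix a small $h>0$, specified in Section 4.1. Let $[z]:=\max\{-h,\min\{z,h\}\}$, $x_1:=\max\{1,\sigma_1^2/h\}$ and $j(x):=\min\{1,(x-x_1)^+\}$. Define

$$
\widehat m_t:=\frac{\sigma_1^2}{X_t\vee x_1}-\Big[\frac{X_t^+}{\tau_t}\Big],\qquad\widehat n_t:=-\Big[\frac{Q_t}{\tau_t}\Big].
$$

Up to truncation, these are the drifts of a Brownian excursion and of a Brownian bridge. Our contract is given by (2.2) with

$$
(\alpha_t,b_t):=\Theta(\widehat m_t,\widehat n_t),\qquad\beta_t:=j(X_t)b_t,\qquad\zeta_t:=-\frac{\ell'(\beta_t)}{\sqrt{\alpha_t}},\qquad Y_0:=-vT.\tag{2.3}
$$

From now on, $m_t,n_t,q_t$ stand for $m,n,q$ evaluated at $(\alpha_t,\beta_t)$.

**Theorem 2.4.** *Let the assumptions of Theorem 2.3 hold.*

*(i) The contract (2.3) is admissible and satisfies $J^{\rm P}\ge V^{\rm P}-C$. Under it,*

$$
\mathbb E\int_0^T\widehat m_t^2\,\mathrm dt=3\sigma_1^2\log T+O(1),\qquad \mathbb E\int_0^T\widehat n_t^2\,\mathrm dt=\sigma_2^2\log T+O(1).
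$$

*(ii) Every admissible contract satisfies, under its best response,*

$$
\mathbb E\Big[|\chi|+\Big|\log\frac{I_T}{i_0}\Big|+\int_0^T\big(c(I_t)+|m_t-\widehat m_t|^2+|n_t-\widehat n_t|^2\big)\mathrm dt\Big]\le C\big(1+V^{\rm P}-J^{\rm P}\big).
$$

The logarithmic loss disappears when the guarantee given to the population is very generous or very weak.

**Proposition 2.5.** *We have $V^{\rm FB}-V^{\rm P}=O(1)$ in each of the following cases:*

*(i) Assumptions 2.1 and 2.2 hold with $\varpi=1/\phi_{\rm p}$, and $v<\ell(b_\star)$;*

*(ii) $c_{\rm g}i_0$ is bounded, and $v>\ell(b)$ for some $b\in B$ with $b<\delta$.*

## 3 A numerical illustration

**Choice of parameters.** The baseline simulations of [12] use $\delta=0.11$, $\sigma=0.1$, $\beta^{\max}=0.2$, $\varepsilon=0.01$, $\phi_{\rm p}=0.5$, and

$$
\ell(b)=\tfrac12(0.2-b)^2,\qquad k(a)=0.1\,(a^{-0.01}-1).
$$

Their reservation utility at $T=200$ corresponds to $v=0.02937/200$. Solving $\ell(b_\star)=v$, $m(a_\star,b_\star)=0$ and $\nabla q(a_\star,b_\star)=0$ gives

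$$
a_\star\approx0.366,\qquad b_\star\approx0.183,\qquad p\approx0.0187,\qquad\varpi\approx0.66<1/\phi_{\rm p}.
$$

In the variables $(\sqrt a,b)$, the Hessian of $q$ has diagonal entries at least $0.00204-6p\sigma^2$ and $\varpi$, and off-diagonal entry $p$. Its determinant exceeds $2\times10^{-4}$ on the whole rectangle, so Assumption 2.1 holds. One finds $K\approx0.16$, $K_{\rm c}\approx1.8$ and $\Gamma\approx1.1\times10^{-3}$.

This shows that our assumptions are met by the costs used in [12]. Since we do not estimate the $O(1)$ terms, it does not predict the gap computed there at $T=200$.

**Tests as a means of payment.** At $(a_\star,b_\star)$, the derivatives $\partial_am$, $\partial_bm$ and $\ell'$ are all negative. Near this point, an increase of the debt at given prevalence therefore leads (2.3) to prescribe more tests and more contacts, with the same value of $m$.

**The final rebound.** Under the assumptions of Theorem 2.3, take any contracts within $O(1)$ of the optimum. By Theorem 2.4(ii), the time average of $\mathbb E[I_t]/i_0$ is $O(1/T)$, whereas $I_T/i_0$ stays bounded away from zero in probability.

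## 4 Long-horizon analysis of the government's problem

Assumptions 2.1 and 2.2 are in force, except in the proof of Proposition 2.5(ii).

### 4.1 Preliminary reductions

Write $\Delta:=a-a_\star$ and $D:=|a-a_\star|+|b-b_\star|$.

**Lemma 4.1.** *We have $b_\star\sqrt{a_\star}>2\sigma^2a_\star^2$, and $(m,\ell)$ is a local diffeomorphism at $(a_\star,b_\star)$. There exist $r,r'\in\mathbb R$ and $L,L'>0$ such that, on $A\times B$, $q\ge D^2/C$ and*

$$
q=\tfrac12Km^2+\tfrac12Ln^2+O(D^3)=\tfrac12K_{\rm c}m^2+r'm\Delta+\tfrac12L'\Delta^2+O(D^3).\tag{4.1}
$$

*Moreover $\Gamma=L\sigma_2^2/2$, and $\Gamma=0$ if and only if $2\varpi\ell''(b_\star)k'(a_\star)+p^2=0$.*

*Proof.* The first-order conditions read

$$
\varpi\ell'(b_\star)=-p\sqrt{a_\star},\qquad k'(a_\star)=p\,\partial_am=p\Big(\sigma^2a_\star-\frac{b_\star}{2\sqrt{a_\star}}\Big).
$$

Since $k'(a_\star)<0$, the first inequality follows, and the Jacobian $\ell'(b_\star)\partial_am$ of $(m,\ell)$ is non-zero. The bound $q\ge D^2/C$ follows from Assumption 2.1 and compactness.

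Expand $q$ in the coordinates $(m,\ell-\ell(b_\star))$ and complete the square. The coefficient of $m^2/2$ is $\min\{z^\top Hz:\nabla m\cdot z=1\}=K$, which gives the first expansion. The second is Taylor's formula in the coordinates $(m,\Delta)$. Indeed, on the line $a=a_\star$ we have $m=-\sqrt{a_\star}(b-b_\star)$, so that $q=K_{\rm c}m^2/2+O(|m|^3)$ there.

On the same line, $n=(p/\varpi-r)m+O(m^2)$. Comparing the two expansions yields

$$
K_{\rm c}=K+L(p/\varpi-r)^2,
$$

that is, $\Gamma=L\sigma_2^2/2$. Finally, $K_{\rm c}=K$ exactly when the minimum above is attained on the $b$-axis, that is, when $H_{ab}\partial_bm=H_{bb}\partial_am$. The left-hand side is $-p/2$, and the right-hand side is $\varpi\ell''(b_\star)k'(a_\star)/p$. ∎

The point $(a_\star,b_\star)$ therefore belongs to the open set

$$
\mathcal O:=\big\{(a,b)\in\operatorname{int}(A\times B):\ b\sqrt a>\sigma^2a^2,\ a^2<\tfrac76a_\star^2\big\}.
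$$

We fix $h$ so small that $\Theta$ is Lipschitz on $[-h,h]^2$ with values in $\mathcal O$, and that $(a_\star,b)\in\mathcal O$ whenever $|m(a_\star,b)|\le h$.

Let $G(y):=U^{-1}(y)-\varpi y$. The function $U^{-1}$ is convex, vanishes at $0$, has asymptotic slopes $0$ and $1/\phi_{\rm p}$, and satisfies $U^{-1}(y)\ge(y-1/\theta_{\rm p})/\phi_{\rm p}$. Hence

$$
\begin{aligned}
|y|/C-C\le G(y)&\le C|y|&&\text{if }\varpi<1/\phi_{\rm p},\\
-C\le G(y)&\le Cy^-&&\text{if }\varpi=1/\phi_{\rm p}.
\end{aligned}\tag{4.2}
$$

For any pair $(\alpha,\beta)$, define $\mathcal N:=\mathbb E\int_0^T\mathrm e^{-X_t}\mathrm dt$ and the excess cost

$$
\mathcal E:=\mathbb E\int_0^T\Big(c(I_t)+k(\alpha_t)-k(a_\star)+\varpi\big(\ell(\beta_t)-\ell(b_\star)+c_{\rm p}I_t^3\big)\Big)\mathrm dt .
$$

Writing $-\chi=G(U(-\chi))+\varpi U(-\chi)$ gives, for any tax,

$$
-J^{\rm P}=\big(k(a_\star)+\varpi(\ell(b_\star)-v)\big)T+\mathcal E+\mathbb E\big[G(U(-\chi))\big]+\varpi\big(J^{\rm A}+vT\big).\tag{4.3}
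$$

The last term is non-negative under the participation constraint. It vanishes for all the contracts constructed below.

**Lemma 4.2.** *For any $(\alpha,\beta)$,*

$$
\int_0^T(1-S_t)\mathrm dt\le\frac1{2p\beta^{\max}}\int_0^T\mathrm e^{-X_t}\mathrm dt,\qquad\Big|\mathbb E\int_0^Tm_t\,\mathrm dt\Big|\le C\big(1+\mathbb E|X_T|+\mathcal N\big),\tag{4.4}
$$

$$
p\,\mathbb E|X_T|+\frac{\mathcal N}4-C\le\mathcal E-\mathbb E\int_0^Tq_t\,\mathrm dt\le C\big(1+\mathbb E|X_T|+\mathcal N\big).\tag{4.5}
$$

*Proof.* By (2.1),

$$
1-S_t=I_t+(\gamma+\rho)\int_0^t\mathrm e^{-\mu(t-u)}I_u\,\mathrm du.
$$

In particular $I\le1-S$. Integrating and using Assumption 2.2 gives the first bound. By Itô's formula,

$$
\mathrm dX_t=(m_t+e_t)\mathrm dt+\sigma\alpha_tS_t\,\mathrm dW_t,\qquad e_t:=(1-S_t)\Big(\beta_t\sqrt{\alpha_t}-\tfrac12\sigma^2\alpha_t^2(1+S_t)\Big).\tag{4.6}
$$

Since $|e_t|\le C(1-S_t)$ and $|X_0|\le C_0$, the second bound follows. We also obtain

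$$
\mathcal E-\mathbb E\int_0^Tq_t\,\mathrm dt=\mathbb E\Big[p(X_T-X_0)+\int_0^T\big(c(I_t)+\varpi c_{\rm p}I_t^3-pe_t\big)\mathrm dt\Big].
$$

We have $\mathrm e^{-X}\le c(I)\le2\mathrm e^{-X}$, $I^3\le1-S$ and $e\le\beta^{\max}(1-S)$. This gives the upper bound in (4.5), and the lower bound $p\,\mathbb E[X_T]+\mathcal N/2-C$.

Finally, $X$ has bounded coefficients and $x^-\le\mathrm e^{-x}/(8p)+C$, so that

$$
\mathbb E[X_T^-]\le C+\int_{T-1}^T\mathbb E[X_t^-]\,\mathrm dt\le C+\frac{\mathcal N}{8p}.
$$

We conclude with $X_T=|X_T|-2X_T^-$. ∎

Under an admissible contract and its best response, the debt satisfies

$$
\mathrm dQ_t=(n_t+e'_t)\mathrm dt+\sigma\alpha_t(\zeta_t-rS_t)\mathrm dW_t,\qquad|e'_t|\le C(1-S_t).\tag{4.7}
$$

Furthermore, there is a constant $C_1$ such that

$$
\big|\sigma^2\alpha_t^2S_t^2-\sigma_1^2\big|\le C_1(D_t+1-S_t),\qquad\sigma^2\alpha_t^2(\zeta_t-rS_t)^2\ge\sigma_2^2-C_1(D_t+1-S_t).\tag{4.8}
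$$

The first inequality holds for any controls. For the second, if $\beta_t$ is interior to $B$, then $\zeta_t=-\ell'(\beta_t)/\sqrt{\alpha_t}$ by (2.2). The left-hand side is then a Lipschitz function of $(\alpha_t,\beta_t,S_t)$, equal to $\sigma_2^2$ at $(a_\star,b_\star,1)$. If $\beta_t$ is an endpoint of $B$, then $D_t$ is bounded away from zero, and the right-hand side is negative for large $C_1$. This is the only place where incentive compatibility enters the lower bounds.

### 4.2 Lower bounds on the government's cost

**Lemma 4.3.** *There exist $c_2,C_2,\Delta_0>0$ such that, for all $(a,b)\in A\times B$ and $P_1,P_2,M_1,M_2\in[-1,1]$,*

$$
\begin{aligned}
q+mP_1+nP_2-C_1D\big(|M_1|+|M_2|\big)\ge{}&-\frac{P_1^2}{2K}-\frac{P_2^2}{2L}-C_2\sum_{i=1}^2\big(|P_i|^3+|M_i|^{3/2}\big)\\
&+c_2\Big(\big|m+P_1/K\big|^2+\big|n+P_2/L\big|^2\Big).
\end{aligned}
$$

*If $|\Delta|\le\Delta_0$ and $P_2=M_2=0$, the inequality without its last line also holds with $(q,K)$ replaced by $(\widetilde q,K_{\rm c})$, where $\widetilde q:=q-r'm\Delta$.*

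*Proof.* Let $\omega:=\sum_i(|P_i|+|M_i|^{1/2})$, and note that $|m|+|n|\le CD$. The left-hand side is at least $D^2/C-CD\omega$. If $D\ge R\omega$ for a large constant $R$, it is therefore at least $D^2/(2C)$, which dominates the last line for small $c_2$. If $D<R\omega$, use (4.1) and complete the squares. All the errors are then $O(\omega^3)$.

For the last claim, (4.1) gives $\widetilde q=K_{\rm c}m^2/2+L'\Delta^2/2+O(D^3)$. Thus $\widetilde q\ge D^2/C$ in a fixed neighbourhood of $(a_\star,b_\star)$. Outside it, $\widetilde q\ge q/2$ for small $\Delta_0$. The same argument therefore applies. ∎

This leads us to consider, for $\kappa>0$ and $s\ge0$, the operator

$$
\mathcal H_{\kappa,s}[w]:=\partial_tw-\frac{w_x^2}{2\kappa}+\frac{s^2}2w_{xx}-C_2\big(|w_x|^3+|w_{xx}|^{3/2}\big).
$$

**Lemma 4.4.** *Fix $\kappa>0$, $s\ge0$ and $\eta\in(0,1]$. There exist $C^{1,2}$ functions $\psi$ and, if $s>0$, $w$ on $[0,T]\times\mathbb R$, whose first two space derivatives are bounded by $\eta$, with the following properties. The constant $C$ may depend on $(\kappa,s,\eta)$.*

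*(i) The function $\psi$ is convex in $x$, $\psi(0,x)\ge\frac12\kappa s^2\log T$, $\psi(T,x)\le\eta|x|+C$, and*

$$
\mathcal H_{\kappa,s}[\psi]\ge\frac1C\Big|\frac{\psi_x}\kappa-\Big[\frac x\tau\Big]\Big|^2-C\tau^{-5/4}.
$$

*(ii) We have $w(0,x)\ge\frac32\kappa s^2\log T-\eta|x|-C$, $w(T,x)\le\eta|x|+C$, and*

$$
\mathcal H_{\kappa,s}[w]\ge\frac1C\Big|\frac{w_x}\kappa+\frac{s^2}{x\vee x_1}-\Big[\frac{x^+}\tau\Big]\Big|^2-\eta\mathrm e^{-x}-C\tau^{-5/4}.
$$

*Proof.* Let $R$ be large and $\vartheta:=\tau+R$. In this proof $C$ may depend on $R$, while $C'$ does not. Define $f$ by $f(0)=0$ and $f'(z)=z/(1+R|z|)$. With $y:=f'(z)$, we have $|y|<1/R$ and

$$
y=z(1-R|y|),\qquad f''(z)=(1-R|y|)^2,\qquad zf'(z)-f(z)=\int_0^{|y|}\frac{u\,\mathrm du}{1-Ru}\ge\frac{y^2}2+\frac{R|y|^3}3 .
$$

Set $\psi_0(t,x):=\kappa\vartheta f(x/\vartheta)\ge0$. For $z=x/\vartheta$,

$$
\partial_t\psi_0=\kappa\big(zf'(z)-f(z)\big),\qquad \partial_x\psi_0=\kappa y,\qquad \partial_{xx}\psi_0=\kappa f''(z)/\vartheta .
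$$

(i) Take $\psi:=\psi_0+\frac12\kappa s^2\log\vartheta$. Its first two space derivatives are bounded by $\kappa/R$, and the bounds at times $0$ and $T$ are clear. For large $R$, Young's inequality gives

$$
\mathcal H_{\kappa,s}[\psi]\ge\frac{\kappa R}3|y|^3-\frac{\kappa s^2R|y|}\vartheta-C'\big(|y|^3+\vartheta^{-3/2}\big)\ge|y|^3-C\tau^{-3/2}.
$$

It remains to check that

$$
\big|y-[x/\tau]\big|^2\le C\big(|y|^3+\tau^{-2}\big).\tag{4.9}
$$

If $|x|\ge h\tau$, then $|z|\ge h/(1+R)$, so $|y|\ge1/C$, while the left-hand side is bounded. Otherwise $|y-z|\le Cy^2$ and $|z-x/\tau|\le hR/\tau$. This proves (4.9).

(ii) Let $\Phi(u):=-\kappa s^2(\log u+u^{-1/2})$ for $u\ge R$. Extend it to a $C^2$ function by setting $\Phi''(u):=\Phi''(R)\mathrm e^{u-R}$ for $u<R$. Then $|\Phi'|+|\Phi''|\le C'/R$. With $u:=x+R$, take

$$
w(t,x):=\Phi(u)+\psi_0(t,u)+\tfrac32\kappa s^2\log\vartheta .
$$

The bounds on the derivatives, and at times $0$ and $T$, hold for large $R$.

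For $x<0$, we have $\partial_t\psi_0\ge0$, and all the other terms of $\mathcal H_{\kappa,s}[w]$ are bounded by $C'/R$. Hence $\mathcal H_{\kappa,s}[w]+\eta\mathrm e^{-x}\ge\eta/2$ for large $R$. This suffices, since the square in the statement is bounded.

For $x\ge0$, put $y:=f'(u/\vartheta)\ge0$. Direct computations give

$$
\frac{s^2}2\Phi''-\frac{(\Phi')^2}{2\kappa}=\frac{\kappa s^4}8\big(u^{-5/2}-u^{-3}\big),\qquad-\Phi'y=\frac{\kappa s^2}\vartheta\Big(1-\frac1{2\sqrt u}\Big)(1-Ry).
$$

The second expression is the cross term of $-w_x^2/(2\kappa)$. Its leading part is $\kappa s^2/\vartheta$, and that of $\frac{s^2}2\partial_{xx}\psi_0$ is $\kappa s^2/(2\vartheta)$. Together they cancel the time derivative of $\frac32\kappa s^2\log\vartheta$. We are left with

$$
\begin{aligned}
\mathcal H_{\kappa,s}[w]&\ge\frac{\kappa R}3y^3+\frac{\kappa s^4}8u^{-5/2}-\frac{\kappa s^2}\vartheta\big(2Ry+u^{-1/2}\big)-C'\big(y^3+u^{-3}+\vartheta^{-3/2}\big)\\
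&\ge y^3+\frac{\kappa s^4}{16}u^{-5/2}-C\tau^{-5/4},
\end{aligned}
$$

for large $R$, by Young's inequality with exponents $(3,3/2)$ and $(5,5/4)$.

Finally, $|\Phi'(u)/\kappa+s^2/(x\vee x_1)|\le Cu^{-3/2}$ and $|[u/\tau]-[x/\tau]|\le R/\tau$. By (4.9) applied at $u$, the square in the statement is at most $C(y^3+u^{-3}+\tau^{-2})$. This proves (ii). ∎

**Proposition 4.5.** *(i) For any $(\alpha,\beta)$, $\mathcal E\ge\frac32K\sigma_1^2\log T-C$.*

*(ii) If $\alpha$ is constant, then $\mathcal E\ge\frac32K_{\rm c}\sigma_1^2\log T+\mathcal N/C-C$.*

*(iii) If $\varpi<1/\phi_{\rm p}$, then for any admissible contract and its best response,*

$$
\begin{aligned}
\mathcal E+\mathbb E[G(Y_T)]\ge{}&\big(\tfrac32K\sigma_1^2+\Gamma\big)\log T-C\\
&+\frac1C\Big(\mathcal N+\mathbb E\Big[|X_T|+|Y_T|+\int_0^T\big(|m_t-\widehat m_t|^2+|n_t-\widehat n_t|^2\big)\mathrm dt\Big]\Big).
\end{aligned}
$$

*Proof.* We start with (iii). Take $w$ from Lemma 4.4 with $(\kappa,s)=(K,\sigma_1)$, and $\psi$ with $(\kappa,s)=(L,|\sigma_2|)$. Apply Itô's formula to $w(t,X_t)+\psi(t,Q_t)$, and denote its drift by $\mathcal D_t$. The stochastic integrals are martingales, since $w_x$ and $\psi_x$ are bounded.

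Use (4.6)–(4.8), the convexity of $\psi$, and Lemma 4.3 with $(P_1,M_1,P_2,M_2)=(w_x,w_{xx},\psi_x,\psi_{xx})$. For a constant $C_3$ independent of $\eta$, we get

$$
\begin{aligned}
q_t+\mathcal D_t&\ge\mathcal H_{K,\sigma_1}[w]+\mathcal H_{L,|\sigma_2|}[\psi]+c_2\Big(\Big|m_t+\frac{w_x}K\Big|^2+\Big|n_t+\frac{\psi_x}L\Big|^2\Big)-C_3\eta(1-S_t)\\
&\ge\frac1C\big(|m_t-\widehat m_t|^2+|n_t-\widehat n_t|^2\big)-\eta\mathrm e^{-X_t}-C_3\eta(1-S_t)-C\tau_t^{-5/4}.
\end{aligned}
$$

Integrate, and use (4.4), $Q_T=Y_T-rX_T$ and $\Gamma=L\sigma_2^2/2$. For a constant $C_4$ independent of $\eta$,

$$
\begin{aligned}
\mathbb E\int_0^Tq_t\,\mathrm dt\ge{}&\big(\tfrac32K\sigma_1^2+\Gamma\big)\log T-C-C_4\eta\big(\mathbb E|X_T|+\mathbb E|Y_T|+\mathcal N\big)\\
&+\frac1C\,\mathbb E\int_0^T\big(|m_t-\widehat m_t|^2+|n_t-\widehat n_t|^2\big)\mathrm dt .
\end{aligned}
$$

For small $\eta$, (4.2) and (4.5) give (iii). The same computation without $\psi$ does not involve $Y$, and gives (i).

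For (ii), let $\alpha=a_\star+\Delta$. If $|\Delta|>\Delta_0$, then $q_t\ge\Delta_0^2/C$ and (4.5) suffices. Otherwise, the computation for (i), applied to $(\widetilde q,K_{\rm c})$, yields

$$
\mathbb E\int_0^T\widetilde q_t\,\mathrm dt\ge\tfrac32K_{\rm c}\sigma_1^2\log T-C-C_4\eta\big(\mathbb E|X_T|+\mathcal N\big).
$$

By (4.4), replacing $\widetilde q$ with $q$ changes the left-hand side by at most $C\Delta_0(1+\mathbb E|X_T|+\mathcal N)$. We conclude with (4.5), after decreasing $\eta$ and $\Delta_0$ if necessary. ∎

### 4.3 Construction of nearly optimal policies

Write $\widehat m_t=\pi_t-\xi_t$, where $\pi_t:=\sigma_1^2/(X_t\vee x_1)$ and $\xi_t:=[X_t^+/\tau_t]$. Both lie in $[0,h]$, and $\pi_t\xi_t\le\sigma_1^2/\tau_t$. Let

$$
\iota_t:=\mathbf 1_{\{X_t\le x_1+1\}}+1-S_t,\qquad F_i(z):=\int_0^{|z|}(u\wedge h)^{i-1}\mathrm du,\quad i\in\{2,3\}.
$$

We have

$$
zF_i'-F_i=(1-1/i)\,|[z]|^i,\qquad [z]F_i'=|[z]|^i,\qquad 0\le F_2''\le1,\qquad 0\le F_3''\le2|[z]|,
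$$

and $F_3(z)\ge h^2|z|-C$. The functions of one variable used below have locally Lipschitz derivatives, so Itô's formula applies to them along the semimartingales $X$, $X/\tau$ and $Q/\tau$.

**Lemma 4.6.** *Suppose that $\beta_t=j(X_t)b_t$, where $(\alpha_t,b_t)\in\mathcal O$ and $m(\alpha_t,b_t)=\widehat m_t$. Then*

$$
\mathcal N+\mathbb E\Big[|X_T|+\int_0^T\big(\iota_t+|\widehat m_t|^3\big)\mathrm dt\Big]\le C,
$$

$$
\mathbb E\int_0^T\widehat m_t^2\,\mathrm dt\le3\sigma_1^2\log T+C+C\,\mathbb E\int_0^T|\alpha_t-a_\star|^3\mathrm dt .
$$

*Proof.* The drift of $X$ is $\widehat m_t+\widetilde e_t$, where, by the definition of $\mathcal O$,

$$
0\le\widetilde e_t:=(b_t-\beta_t)\sqrt{\alpha_t}S_t+(1-S_t)\Big(b_t\sqrt{\alpha_t}-\tfrac12\sigma^2\alpha_t^2(1+S_t)\Big)\le C\iota_t .
$$

Since $X\ge-\log c_{\rm g}$, all the stochastic integrals below are martingales.

*Step 1.* Define a positive $C^1$ function by

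$$
\Lambda(x):=x^{-1/2}\ \text{ for }x>x_1,\qquad \Lambda(x):=x_1^{-1/2}+\tfrac12x_1^{-3/2}(\mathrm e^{x_1-x}-1)\ \text{ for }x\le x_1 .
$$

On $\{X\le x_1\}$ we have $\beta=0$, so $\mathrm e^{-X}=c_{\rm g}I$ has drift $-\delta\mathrm e^{-X}$. The drift of $\Lambda(X)$ is thus at most $-\mathrm e^{-X}/C$ there. On $\{X>x_1\}$, it is at most

$$
-\frac12X^{-3/2}\Big(\frac{\sigma_1^2}X-\frac X\tau\Big)+\frac38\cdot\frac76\sigma_1^2X^{-5/2}=-\frac{\sigma_1^2}{16}X^{-5/2}+\frac{X^{-1/2}}{2\tau}\le-\frac{\sigma_1^2}{32}X^{-5/2}+C\tau^{-5/4}.
$$

Consequently,

$$
\mathbb E\Big[\Lambda(X_T)+\int_0^T\big(X_t^{-5/2}\mathbf 1_{\{X_t>x_1\}}+\mathrm e^{-X_t}\mathbf 1_{\{X_t\le x_1\}}\big)\mathrm dt\Big]\le C.
$$

Together with (4.4), this bounds $\mathbb E[X_T^-]$, $\mathcal N$ and $\mathbb E\int_0^T(\iota_t+\pi_t^3)\mathrm dt$.

*Step 2.* The drift of $\tau F_3(X^+/\tau)$ is at most

$$
\tfrac23\xi^3+\xi^2(\pi-\xi)+C\iota+C\xi/\tau\le-\tfrac16\xi^3+C\big(\iota+\tau^{-3/2}\big).
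$$

Hence $\mathbb E[X_T^++\int_0^T\xi_t^3\mathrm dt]\le C$, which completes the first estimate.

*Step 3.* The function

$$
\tau F_2(x^+/\tau)-\int_0^x\frac{\sigma_1^2}{u\vee x_1}\,\mathrm du
$$

has, along $X$, time derivative $\xi^2/2$, space derivative $-\widehat m$, and second space derivative in $[0,\pi^2/\sigma_1^2+1/\tau]$. Its drift is therefore at most

$$
\frac{\xi^2+\pi^2}2-\widehat m^2+\frac{\sigma_1^2}{2\tau}+C\iota+C|\alpha-a_\star|\Big(\pi^2+\frac1\tau\Big).
$$

Since $\xi^2+\pi^2=\widehat m^2+2\pi\xi$ and $\pi\xi\le\sigma_1^2/\tau$, this is bounded by

$$
-\frac{\widehat m^2}2+\frac{3\sigma_1^2}{2\tau}+C\big(\iota+\pi^3+|\alpha-a_\star|^3+\tau^{-3/2}\big).
$$

The function itself is bounded in absolute value by $h|x|$. Integrating gives the second estimate. ∎

**Proposition 4.7.** *Under the assumptions of Theorem 2.3, the contract (2.3) is admissible and satisfies*

$$
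\mathbb E\int_0^T\widehat m_t^2\,\mathrm dt\le3\sigma_1^2\log T+C,\qquad\mathbb E\int_0^T\widehat n_t^2\,\mathrm dt\le\sigma_2^2\log T+C,\tag{4.10}
$$

$$
\mathcal E+\mathbb E[G(Y_T)]\le\frac12\,\mathbb E\int_0^T\big(K\widehat m_t^2+L\widehat n_t^2\big)\mathrm dt+C.\tag{4.11}
$$

*Proof.* The feedbacks (2.3) are bounded and Lipschitz in $(X,Y)$. Equation (2.2) therefore defines $Y$, and hence $\alpha$, as non-anticipative functionals of $(S,I)$.

Combine (2.2) with the reference dynamics, that is, (2.1) with contact rate zero. This gives an equation for $(S,I,Y)$ with locally Lipschitz coefficients on $(0,\infty)^2\times\mathbb R$. Its solution cannot leave this domain: $S+I\le1$, the coefficients of $\log I$ and $Y$ are bounded, and $\log S$ has bounded volatility and a drift bounded below. Pathwise uniqueness holds, so $\alpha$ is a testing policy. As $\zeta$ is bounded and $\ell$ is strictly convex, the contract is admissible, with best response $\beta$.

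Lemma 4.6 applies. By (4.7), the drift of $Q$ is $\widehat n+O(\iota)$. Its squared volatility is bounded, and is at most $\sigma_2^2+C(|\widehat m|+|\widehat n|+\iota)$. Moreover $Q_0=-rX_0$ is bounded, because $v=\ell(b_\star)$.

The drift of $\tau F_3(Q/\tau)$ is at most

$$
-\tfrac13|\widehat n|^3+C|\widehat n|/\tau+C\iota\le-\tfrac16|\widehat n|^3+C\big(\iota+\tau^{-3/2}\big).
$$

Thus $\mathbb E[|Q_T|+\int_0^T|\widehat n_t|^3\mathrm dt]\le C$, and in particular $\mathbb E|Y_T|\le C$. The drift of $\tau F_2(Q/\tau)$ is at most

$$
-\frac{\widehat n^2}2+\frac{\sigma_2^2}{2\tau}+C\big(\iota+|\widehat m|^3+|\widehat n|^3+\tau^{-3/2}\big),
$$

which gives the second bound in (4.10). The first follows from Lemma 4.6, since $|\alpha-a_\star|\le C(|\widehat m|+|\widehat n|)$.

Finally, by (4.1),

$$
q_t\le\tfrac12K\widehat m_t^2+\tfrac12L\widehat n_t^2+C\big(\iota_t+|\widehat m_t|^3+|\widehat n_t|^3\big).
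$$

We obtain (4.11) from (4.2) and (4.5). ∎

### 4.4 Proofs of the main results

*Proof of Theorems 2.3 and 2.4.* The statements on the sign of $\Gamma$ are in Lemma 4.1.

**The second-best case.** Identity (4.3), Proposition 4.5(iii) and Proposition 4.7 give

$$
V^{\rm P}=-k(a_\star)T-\big(\tfrac32K\sigma_1^2+\Gamma\big)\log T+O(1),
$$

and show that (2.3) attains this value up to $O(1)$. Comparing (4.11) with Proposition 4.5(iii), both inequalities in (4.10) are equalities up to $O(1)$. This proves Theorem 2.4(i). Part (ii) follows by keeping the last term of Proposition 4.5(iii), since $|\chi|\le|Y_T|/\phi_{\rm p}$, $|\log(I_T/i_0)|\le|X_T|+C_0$ and $c(I)\le2\mathrm e^{-X}$.

**The first-best case.** By (4.2), (4.3) and Proposition 4.5(i),

$$
V^{\rm FB}\le-k(a_\star)T-\tfrac32K\sigma_1^2\log T+C.
$$

Conversely, use the controls (2.3) with $\widehat n$ replaced by $0$. They are well defined by the argument of Proposition 4.7. Lemma 4.6, (4.1) and (4.5) give

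$$
\mathcal E\le\tfrac32K\sigma_1^2\log T+C.\tag{4.12}
$$

Choose the constant tax for which $J^{\rm A}=-vT$. Then

$$
U(-\chi)=\mathbb E\int_0^T\big(n_t+rm_t+c_{\rm p}I_t^3\big)\mathrm dt.
$$

This is $O(1)$ by (4.4) and Lemma 4.6, since $|n_t|+I_t^3\le C\iota_t$. Identity (4.3) gives the matching lower bound on $V^{\rm FB}$.

**Constant testing.** Put $\mathcal L_T:=\frac32K_{\rm c}\sigma_1^2\log T=(\frac32K\sigma_1^2+3\Gamma)\log T$. By (4.2), (4.3) and Proposition 4.5(ii),

$$
V^{\rm P,c}\le V^{\rm FB,c}\le-k(a_\star)T-\mathcal L_T+C.
$$

Since $k'(a_\star)\ne0$, there is $a_T=a_\star+\Delta$, with $|\Delta|\le C\log T/T$, such that $T(k(a_T)-k(a_\star))=\mathcal L_T$. Define $b_t$ by $m(a_T,b_t)=\widehat m_t$, and $\beta_t:=j(X_t)b_t$. For large $T$ we have $(a_T,b_t)\in\mathcal O$, and (4.1) gives

$$
q_t\le\tfrac12K_{\rm c}\widehat m_t^2+C\big(\iota_t+|\widehat m_t|^3+|\Delta|^{3/2}\big).
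$$

As $T|\Delta|^{3/2}\le C$, Lemma 4.6 and (4.5) yield $\mathcal E\le\mathcal L_T+C$. With Proposition 4.5(ii), this shows that

$$
y:=\varpi^{-1}\Big(\inf_\beta\mathcal E(a_T,\beta)-\mathcal L_T\Big)=O(1).
$$

Now charge the population for the health cost, by offering the constant policy $a_T$ and the tax defined by

$$
U(-\chi):=y-\frac1\varpi\int_0^Tc(I_t)\,\mathrm dt.
$$

This variable is bounded, and for every $\beta$,

$$
J^{\rm A}=y-\varpi^{-1}\big(\mathcal E(a_T,\beta)-\mathcal L_T\big)-vT .
$$

The population's value is thus $-vT$, the contract is admissible, and its best response minimises $\mathcal E(a_T,\cdot)$. Proposition 4.5(ii) then forces $\mathcal N\le C$ under this response, so that $\mathbb E|U(-\chi)|\le C$. By (4.2) and (4.3),

$$
V^{\rm P,c}\ge-k(a_\star)T-\mathcal L_T-C.
$$

This proves the four expansions, from which the limit $2/3$ follows. ∎

*Proof of Proposition 2.5.* We use twice the inequality $(x-y)^+\le x^2/(4y)$, valid for $y>0$.

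(i) Use the contract (2.3) with $\widehat n$ replaced by $0$. It is admissible as before, and (4.12) holds. In view of (4.2), (4.3) and Proposition 4.5(i), it suffices to bound $\mathbb E[Y_T^-]$.

We have $Q_0=(\ell(b_\star)-v)T-rX_0$. The drift of $Q$ is $O(\iota)$, and its martingale part $M$ satisfies $\mathbb E[M_T^2]\le CT$. By Lemma 4.6,

$$
\mathbb E[Y_T^-]\le C+\mathbb E\Big[\big(|M_T|-(\ell(b_\star)-v)T\big)^+\Big]\le C.
$$

(ii) All running costs are non-negative, so Jensen's inequality gives $V^{\rm FB}\le-U^{-1}(-vT)$. Take $\alpha=1$, $\zeta=-\ell'(b)$ and $Y_0=-vT$. The best response is the constant $b$, and $\mathbb E[I_t]\le i_0\mathrm e^{-(\delta-b)t}$. The expected costs of infection are therefore bounded for both players.

With $v':=v-\ell(b)>0$, we have $Y_T=-v'T+\int_0^Tc_{\rm p}I_t^3\mathrm dt+\sigma\zeta W_T$. Since $U^{-1}$ is increasing and Lipschitz,

$$
\mathbb E\big[U^{-1}(Y_T)\big]\le U^{-1}(-v'T/2)+C+C\,\mathbb E\big[(|\sigma\zeta W_T|-v'T/2)^+\big]\le U^{-1}(-v'T/2)+C .
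$$

The result follows because $U^{-1}(-y)=-\theta_{\rm p}^{-1}\log y+O(1)$ as $y\to\infty$. ∎

## 5 Extensions and limitations

**Other utilities.** The proofs of Theorems 2.3 and 2.4 only use that $U$ is a concave increasing bijection with $U(0)=0$, whose inverse is Lipschitz and has asymptotic slopes strictly on either side of $\varpi$. The constant $\Gamma$ is the same for all such utilities. The reservation utility may also be replaced by $-vT+O(1)$ in Theorem 2.3. Indeed, adding a constant to $U(-\chi)$ leaves incentives unchanged, so the four values are Lipschitz in the reservation utility.

**What is not covered.** The one-third law compares fully adaptive testing with a constant rate. A deterministic but time-dependent calendar of tests gives a value between these two, which we have not computed. Nor do we treat lockdown fatigue, latency periods, or infection costs so low that an endemic state is preferable to containment. Finally, Theorem 2.4 identifies the feedback rule up to a bounded error in $L^2$. It asserts neither the existence of an exactly optimal contract nor a limit in law for the rescaled trajectories.
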